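# SHARP LIPSCHITZ LEFT INVERSES FOR THE EMBEDDING OF EPIGRAPHICAL SETS IN ORDERED $L_p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durea and Stamate embedded a class of unbounded convex sets, associated with an ordering cone of a normed space $X$, isometrically into a normed vector space. For a Banach space $X$, we study the least Lipschitz constant of a left inverse of this embedding. When $X$ is an infinite-dimensional $L_p$ space with its positive cone, this constant is $2p\,(e/\Gamma(p+1))^{1/p}$ for $1\le p\le2$, and $2(eq)^{1/q}$, where $q=p/(p-1)$, for $2\le p<\infty$. For a Banach lattice whose positive cone has empty interior, it lies in $[\sqrt{8e},2e]$, and each value in this interval occurs. For any ordering cone in a uniformly convex Banach space, it is less than $2e$.

**Keywords.** Banach lattice; Embedding; Epigraphical set-valued maps; Lipschitz retraction; Martingale inequality.

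## 1. INTRODUCTION

Our purpose is to strengthen the embedding theorem of Durea and Stamate [6]. Extending Rådström's construction [14], they map the class $\mathscr C_K(X)$ of closed epigraphical sets generated by $K$-bounded, $K$-convex sets onto a convex cone in a normed space $\mathscr G_K(X)$. A set-valued map then becomes a vector function. However, a construction performed in $\mathscr G_K(X)$ generally produces a formal difference of sets, and one needs a controlled way back to sets. We therefore look for a left inverse of the embedding with the least possible Lipschitz constant, which we denote by $\lambda(X,K)$.

Our main result determines this constant for the usual order of the $L_p$ spaces. With $1/p+1/q=1$, put

$$
\Lambda_p=\begin{cases}2p\,\big(e/\Gamma(p+1)\big)^{1/p},&1\le p\le2,\\[2pt] 2(eq)^{1/q},&2\le p<\infty.\end{cases}\tag{1.1}
$$

If $X=L_p(\mu)$ and $K$ is its positive cone, the embedding has a $\Lambda_p$-Lipschitz left inverse. No smaller constant is possible when $X$ is infinite-dimensional. Moreover, $\Lambda_p$ is the best dimension-free constant for the Pareto cone $\mathbb R^N_+$ in $\ell_p^N$. We also prove that $\lambda(X,K)\ge\sqrt{8e}$ for every Banach lattice whose positive cone $K$ has empty interior, and that $\lambda(X,K)<2e$ whenever $X$ is a uniformly convex Banach space.

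Other embeddings of unbounded convex sets can be found in [3, 7, 8]. Lipschitz retractions onto spaces of bounded convex sets go back to Lindenstrauss [11] (see also [13] and [2, Chapter 1], where the constant is $8$). The closest work is the recent preprint [1]. It shows that the nonempty bounded closed convex subsets of a Banach space form an absolute $2e$-Lipschitz retract, that $\sqrt{8e}$ suffices in Hilbert spaces, and that both constants are sharp. Our general bound $2e$ and our case $p=2$ are conic counterparts of these theorems. We claim no priority for those two constants or for the use of metric trees. To our knowledge, formula (1.1) for the whole $L_p$ scale and the lower bound for Banach lattices are new. The order is essential to our proof of the sharp upper bounds for $1<p<\infty$, $p\ne2$, which rests on two inequalities for nonnegative martingales.

Section 2 fixes the notation and describes the embedding through support functions. Section 3 constructs the left inverses, by reducing an extension problem to a martingale inequality. Section 4 contains the lower bounds: its first subsection treats the $L_p$ spaces, and its second treats Banach lattices and set-valued maps. The last section records what remains open.

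## 2. PRELIMINARIES

Throughout, $X$ is a real Banach space with closed unit ball $D_X$, and $K\ne X$ is a closed convex cone. We write
$$K^+=\{\xi\in X^*\mid \xi\ge0\text{ on }K\},\qquad S=\{\xi\in K^+\mid\|\xi\|=1\}.$$
The letters $p,q$ always denote conjugate exponents.

A set $A$ is $K$-bounded if $A\subset K+rD_X$ for some $r$, and $K$-convex if $A+K$ is convex. The class $\mathscr C_K(X)$ consists of the sets $\tilde A=\operatorname{cl}(A+K)$, where $A\neq\emptyset$ has both properties. It carries the sum $A\oplus B=\operatorname{cl}(A+B)$ and the Pompeiu–Hausdorff distance $h$. The space $\mathscr G_K(X)$ of [6] consists of the formal differences $\langle A,B\rangle$, with norm $h(A,B)$, and the embedding is $\varphi(A)=\langle A,K\rangle$.

Put $s_A(\xi)=\inf\xi(A)$. The following facts are standard consequences of Hörmander's approach [9].

**Lemma 2.1.** *(i) The map $\langle A,B\rangle\mapsto(s_A-s_B)|_S$ is a linear isometry of $\mathscr G_K(X)$ into $\ell_\infty(S)$. Its range contains the constants and is stable under finite minima.*

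*(ii) The metric space $(\mathscr C_K(X),h)$ is complete.*

*(iii) If $X$ is reflexive, every norm upper semicontinuous superlinear function $K^+\to\mathbb R$ which is bounded on $S$ equals $s_A$ for some $A\in\mathscr C_K(X)$.*

*Proof.* (i) The map $A\mapsto s_A$ is additive and positively homogeneous. For $B\in\mathscr C_K(X)$, separation gives
$$d(x,B)=\sup\{s_B(\xi)-\xi(x)\mid \xi\in K^+,\ \|\xi\|\le1\}.\tag{2.1}$$
Hence $h(A,B)=\sup_S|s_A-s_B|$. The remaining assertions follow from $s_{D_X+K}=-1$ on $S$, from $\min(s_A,s_B)=s_{\operatorname{cl\,conv}(A\cup B)}$, and from
$$\min(s_A-s_B,s_C-s_D)=\min(s_{A\oplus D},s_{B\oplus C})-s_{B\oplus D}.$$

(ii) A Cauchy sequence has a nonempty closed limit (see [4, Chapter II]). This limit is convex, $K$-bounded and stable under addition of $K$.

(iii) Extended by $-\infty$ outside $K^+$, the function is concave and norm upper semicontinuous. By reflexivity it is weak\* upper semicontinuous, so it equals $s_A$ for a nonempty closed convex set $A$. Since $s_{A+K}=s_A$, we have $A+K=A$. Formula (2.1) with $B=K$ shows that $A$ is $K$-bounded. □

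We identify $\varphi(A)$ with $s_A|_S$. A *retraction* is a map $R:\mathscr G_K(X)\to\mathscr C_K(X)$ with $R\circ\varphi=\mathrm{id}$, and $\lambda(X,K)$ is the infimum of the Lipschitz constants of retractions.

We say that $(X,K)$ has the *$\Lambda$-extension property* if, for every metric space $(Z,\rho)$ and every nonempty $M\subset Z$, each $1$-Lipschitz map $F:M\to\mathscr C_K(X)$ has a $\Lambda$-Lipschitz extension $Z\to\mathscr C_K(X)$. Taking $Z=\mathscr G_K(X)$ and $F=\varphi^{-1}$ then gives a $\Lambda$-Lipschitz retraction.

**Remark 2.1.** Completeness, which is not assumed in [6], cannot be dropped here. Let $K=\{0\}$ and let $\bar x\notin X$ belong to the completion $\hat X$. With $A=X\cap(\bar x+D_{\hat X})$, the function $s_A-s_{D_X}=\bar x$ lies in the closure of $\varphi(\mathscr C_K(X))$ but not in this cone. So no continuous retraction exists.

**Lemma 2.2.** *The function $p\mapsto\Lambda_p$ is continuous. It decreases from $2e$ to $\sqrt{8e}$ on $[1,2]$, and increases towards $2e$ on $[2,\infty)$.*

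*Proof.* Both formulas give $\sqrt{8e}$ at $p=2$. For $p\ge2$, note that $(1+\ln q)/q$ decreases for $q\ge1$. On $[1,2]$, with $\psi=\Gamma'/\Gamma$,
$$p^2(\ln\Lambda_p)'=p-1+\ln\Gamma(p+1)-p\psi(p+1).$$
The right-hand side has derivative $1-p\sum_{k\ge1}(p+k)^{-2}>0$. Its value at $2$ is $\ln2+2\gamma-2<0$, where $\gamma$ is Euler's constant. Thus it is negative on $[1,2]$. □

In a rooted tree, $o$ is the root, $v^-$ is the parent of $v$, $\operatorname{ch}(v)$ is its set of children and $|v|$ is its depth. We write $v|k$ for the ancestor of $v$ at depth $k\le|v|$. A node which is not a leaf is called *inner*.

## 3. A RETRACTION PROCEDURE FOR EPIGRAPHICAL SETS

We begin with the general bound. For bounded sets it is [1, Theorem 1.1]. We include a proof because our sets may be unbounded.

**Proposition 3.1.** *Every pair $(X,K)$ has the $2e$-extension property.*

*Proof.* By Lemma 2.1(ii), we may assume that $M$ is closed. For $0<\theta\le1$, let
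$$C(z,\theta)=\operatorname{cl\,conv}\bigcup\{F(a)\mid a\in M,\ \rho(z,a)\le(2e^\theta-1)d(z,M)\}\in\mathscr C_K(X).$$
For fixed $z$, the functions $\theta\mapsto s_{C(z,\theta)}(\xi)$, $\xi\in S$, are monotone and uniformly bounded. Their Riemann sums therefore converge uniformly on $S$. By completeness, there is $\hat F(z)\in\mathscr C_K(X)$ with
$$s_{\hat F(z)}=\int_0^1s_{C(z,\theta)}\,d\theta.$$
Clearly $\hat F=F$ on $M$.

Fix $\xi\in S$ and $z,z'\in Z$, and put $d=d(z,M)$, $\varepsilon=\rho(z,z')$. Define
$$\Psi(t)=\inf\{s_{F(a)}(\xi)\mid a\in M,\ \rho(z,a)\le t-d\},\qquad J(r)=\int_0^1\Psi(2e^\theta r)\,d\theta\quad(r\ge d).$$
Then $s_{\hat F(z)}(\xi)=J(d)$, and the triangle inequality gives $s_{\hat F(z')}(\xi)\ge J(d+\varepsilon)$. Comparison with points of $M$ almost nearest to $z$ yields
$$0\le\Psi(2r)-\Psi(2er)\le(2er-d)+d=2er\qquad(r>d).$$
For $r>0$ we have $J(r)=\int_{2r}^{2er}\Psi(t)\,dt/t$. If $d=0$, then $J$ is also continuous at $0$, because $|\Psi(t)-\Psi(0)|\le t$. Consequently,
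$$J(d)-J(d+\varepsilon)=\int_d^{d+\varepsilon}\frac{\Psi(2r)-\Psi(2er)}r\,dr\le2e\varepsilon.$$
Exchanging $z$ and $z'$ completes the proof. □

To obtain smaller constants, fix $1<q<\infty$ and write $\|\eta\|_{(q)}=(\mathbb E\|\eta\|^q)^{1/q}$ for a random vector $\eta$. A $K^+$-valued martingale $(\xi(t))_{t\ge1}$ on a finite probability space is called *admissible* if it is a right-continuous step function of $t$ with finitely many jumps, and $\|\xi(t)\|_{(q)}\le t$ for all $t$.

The next proof builds a concave function as a supremum over martingales, a device familiar from the work of Burkholder and Pisier. Its main point is the choice of the probabilities and of the time scale.

**Proposition 3.2.** *Let $X$ be reflexive. Suppose that a probability measure $\pi$ on $[1,\infty)$ satisfies*
$$\int\ln t\,d\pi(t)=1,\qquad\int t\,d\pi(t)\le\Lambda,\qquad\Big\|\int\xi(t)\,d\pi(t)\Big\|_{(q)}\le\frac\Lambda2\tag{3.1}$$
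*for every admissible martingale $\xi$. Then $(X,K)$ has the $\Lambda$-extension property.*

*Proof.* Let $F:M\to\mathscr C_K(X)$ be $1$-Lipschitz.

*Step 1: reduction to finite trees.* A *scheme* is a finite rooted tree with labels $(z_v,\zeta_v)\in Z\times K^+$, such that $\zeta_v=\sum_{w\in\operatorname{ch}(v)}\zeta_w$ at inner nodes and $z_v\in M$ at leaves. Its value is
$$\sum_{v\text{ leaf}}s_{F(z_v)}(\zeta_v)-\Lambda\sum_{v\ne o}\|\zeta_v\|\,\rho(z_{v^-},z_v).$$
Let $\sigma(z,\zeta)$ be the supremum of the values of the schemes with root label $(z,\zeta)$. It is positively homogeneous in $\zeta$. Attaching two schemes to a new root shows that it is superadditive in $\zeta$. Attaching one scheme to a new root gives
$$\sigma(z,\zeta)\ge\sigma(z',\zeta)-\Lambda\|\zeta\|\rho(z,z').\tag{3.2}$$
We shall prove that every scheme with $z_o\in M$ satisfies
$$\sum_{v\text{ leaf}}s_{F(z_v)}(\zeta_v)\le s_{F(z_o)}(\zeta_o)+\Lambda\sum_{v\ne o}\|\zeta_v\|\,\rho(z_{v^-},z_v).\tag{3.3}$$

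Granting this, the one-node scheme shows that $\sigma(a,\cdot)=s_{F(a)}$ for $a\in M$. By (3.2), each $\sigma(z,\cdot)$ is finite on $K^+$ and bounded on $S$. Passing to the norm upper semicontinuous hull in $\zeta$ preserves superlinearity, (3.2) and the values on $M$. Lemma 2.1 then provides the extension.

*Step 2: probabilities and times.* Fix a scheme with $z_o\in M$, and fix $\varepsilon>0$. Put
$$m_v=\|\zeta_v\|+\varepsilon,\qquad \rho_v=\rho(z_{v^-},z_v)+\varepsilon.$$
Set $r_v=0$ at the leaves and proceed towards the root. At an inner node $v$, with $w$ running over its children, let $l_w=r_w+\rho_w$ and choose probabilities $\beta_w$ proportional to $m_wl_w^{1-p}$. Define $r_v$ and $\theta_v$ by
$$r_v=\Big(\sum_w\beta_wl_w^p\Big)^{1/p},\qquad \theta_vm_v=\Big(\sum_w\beta_w(m_w/\beta_w)^q\Big)^{1/q}.$$
Since $\theta_vm_v\ge\sum_wm_w\ge m_v$, we have $\theta_v\ge1$. The choice of $\beta_w$ gives equality in Hölder's inequality, that is, $\theta_vm_vr_v=\sum_wm_w(r_w+\rho_w)$. Summing over the inner nodes, we obtain
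$$m_or_o+\sum_{v\text{ inner}}(\theta_v-1)m_vr_v=\sum_{v\ne o}m_v\rho_v.\tag{3.4}$$

Walk from the root to a leaf with transition probabilities $\beta_w$. Let $P_v$ be the probability of visiting $v$, and let $a\in M$ be the point labelling the final leaf. Minkowski's inequality and backward induction give
$$\mathbb E[\rho(z_v,a)^p\mid v\text{ is visited}]\le r_v^p.\tag{3.5}$$

Put $t_o=1$ and $t_w=\theta_vt_v$ for $w\in\operatorname{ch}(v)$, and define
$$\xi_v=\zeta_v/P_v,\qquad N_v=m_v/(P_vt_v).$$
Both $\xi_v$ and $N_v^q$ are martingales along the walk. For $t\ge1$, stop the walk at the first node $v(t)$ which is a leaf or satisfies $\theta_vt_v>t$. An inner node $v$ equals $v(t)$ exactly when it is visited and $t_v\le t<\theta_vt_v$.

By optional stopping, $\xi(t)=\xi_{v(t)}$ and $N_{v(t)}^q$ are martingales in $t$. Moreover, $\|\xi(t)\|\le tN_{v(t)}$. Hence $\xi/m_o$ is admissible. Conditionally on $v(t)=v$, the martingale $u\mapsto\xi(tu)/(tN_v)$ is admissible as well.

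*Step 3: proof of (3.3).* Let $\eta$ be a $K^+$-valued function of the walk, and let $a'$ be a finitely valued random point of $M$ independent of the walk. The Lipschitz property of $F$ and the inequalities of Jensen and Hölder give
$$\mathbb E\,s_{F(a)}(\eta)\le\mathbb E\,s_{F(a')}(\mathbb E\eta)+\|\eta\|_{(q)}\big(\mathbb E\rho(a,a')^p\big)^{1/p}.\tag{3.6}$$

Put $V(t)=\mathbb E\,s_{F(a)}(\xi(t))$. For large $t$, this equals the left-hand side of (3.3), which we call $V_\infty$. Apply (3.6) conditionally on $v(t)=v$, with $\eta=\int\xi(tu)\,d\pi(u)$ and with $a'$ a conditionally independent copy of $a$. The conditional mean of $\eta$ is $\xi_v$. By (3.1) and (3.5), the last term is at most $(\Lambda tN_v/2)(2r_v)$. Using the concavity of $s_{F(a)}$ and averaging over $v$, we get
$$\int V(tu)\,d\pi(u)-V(t)\le\Lambda t\,\mathbb E[N_{v(t)}r_{v(t)}].\tag{3.7}$$

Let $d\nu(t)=\pi((t,\infty))\,dt/t$ on $[1,\infty)$. By (3.1), $\nu$ is a probability measure and $\int t\,d\nu\le\Lambda$. The function $W=V_\infty-V$ is bounded, vanishes for large $t$, and satisfies
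$$\int_1^\infty\big(W(t)-W(tu)\big)\frac{dt}t=\int_1^uW(t)\frac{dt}t.$$
Integrating (3.7) against $dt/t$ therefore gives
$$V_\infty-\int V\,d\nu\le\Lambda\sum_{v\text{ inner}}P_vN_vr_v(\theta_v-1)t_v=\Lambda\sum_{v\text{ inner}}(\theta_v-1)m_vr_v.$$

Finally, apply (3.6) with $a'=z_o$ and $\eta=\int\xi\,d\nu$. Here $\mathbb E\eta=\zeta_o$ and $\|\eta\|_{(q)}\le\Lambda m_o$, so concavity and (3.5) yield
$$\int V\,d\nu\le s_{F(z_o)}(\zeta_o)+\Lambda m_or_o.$$
Add the last two inequalities, use (3.4) and let $\varepsilon\to0$. This proves (3.3). □

We now verify (3.1) for nonnegative martingales. The two ranges of $p$ need different measures and different arguments.

**Lemma 3.1.** *Let $X=L_p(\mu)$, $1<p<\infty$, and let $K$ contain the positive cone. Then (3.1) holds with $\Lambda=\Lambda_p$ for a suitable $\pi$.*

*Proof.* The elements of $K^+$ are nonnegative functions in $L_q(\mu)$. Thus an admissible martingale is a nonnegative scalar martingale at $\mu$-almost every point. We compute pointwise and then integrate with respect to $\mu$.

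*The case $p\ge2$.* Define $\pi$ by
$$H(t):=\pi([t,\infty))=\min\{1,(e^{1/q}/t)^p\}.$$
Then $\int\ln t\,d\pi=1/q+1/p=1$ and $\int t\,d\pi=qe^{1/q}\le\Lambda_p$.

Let $1=t_0<\dots<t_n$ include all the jump times. Write $\xi_k=\xi(t_k)$, $H_k=H(t_k)$ and $H_{n+1}=0$, and put
$$\alpha_k=\sum_{j<k}(H_j-H_{j+1})\xi_j,\qquad\eta_k=\alpha_k+H_k\xi_k.$$
Then $\eta_0=\xi_0$, $\eta_n=\int\xi\,d\pi$ and $\eta_{k-1}=\alpha_k+H_k\xi_{k-1}$. Since $q\le2$, the function $x\mapsto(\alpha+x)^q-x^q$ is concave on $[0,\infty)$ for every $\alpha\ge0$. As $\alpha_k$ is known at time $t_{k-1}$, the conditional Jensen inequality gives
$$\mathbb E\eta_k^q-\mathbb E\eta_{k-1}^q\le H_k^q\big(\mathbb E\xi_k^q-\mathbb E\xi_{k-1}^q\big).$$
Summing by parts and using admissibility, we find
$$\|\eta_n\|_{(q)}^q\le\sum_{k=0}^n(H_k^q-H_{k+1}^q)t_k^q\le\int_0^\infty H(t)^q\,d(t^q)=eq=(\Lambda_p/2)^q.$$

*The case $p\le2$.* Put $g(s)=s^{p-1}$ and $t(s)=e^{(1+s)/p}$. Let $\pi$ be the image under $t(\cdot)$ of the gamma distribution $e^{-s}dg(s)/\Gamma(p)$ on $(0,\infty)$, whose mean is $p-1$. Then $\int\ln t\,d\pi=1$ and
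$$\int t\,d\pi=e^{1/p}q^{p-1}\le2e^{1/p}\le\Lambda_p,$$
by Bernoulli's inequality and $\Gamma(p+1)\le p$.

Set $Y_s=e^{-s}\xi(t(s))$ and $A_s=\int_0^sY_u\,dg(u)$, so that $A_\infty=\Gamma(p)\int\xi\,d\pi$. Since $q-1\ge1$ and $Y\ge0$, Jensen's inequality gives
$$A_\infty^q=q\int_0^\infty A_s^{q-1}Y_s\,dg(s)\le q\int_0^\infty g(s)^{q-2}\int_0^sY_u^{q-1}Y_s\,dg(u)\,dg(s).$$
For $u\le s$, the martingale property and the relation $q/p=q-1$ yield
$$\int\mathbb E[Y_u^{q-1}Y_s]\,d\mu=e^{-s-(q-1)u}\|\xi(t(u))\|_{(q)}^q\le e^{q-1}e^{-s}.$$
Because $g(s)^q=s^p$, it follows that
$$\|A_\infty\|_{(q)}^q\le e^{q-1}\int_0^\infty e^{-s}\,d(s^p)=e^{q-1}\Gamma(p+1).$$
Hence $\|\int\xi\,d\pi\|_{(q)}\le e^{1/p}\Gamma(p+1)^{1/q}/\Gamma(p)=\Lambda_p/2$. □

**Theorem 3.1.** *(i) If $X=L_p(\mu)$, $1\le p<\infty$, and $K$ contains the positive cone, then $(X,K)$ has the $\Lambda_p$-extension property. In particular, $\varphi$ has a $\Lambda_p$-Lipschitz left inverse.*

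*(ii) If $X$ is uniformly convex, there is $\Lambda<2e$ such that $(X,K)$ has the $\Lambda$-extension property for every $K$.*

*Proof.* (i) Use Proposition 3.1 for $p=1$, and Proposition 3.2 with Lemma 3.1 for $p>1$.

(ii) The space $X$ is reflexive, and $\ell_2(X)$ is uniformly convex by [5]. Hence the modulus of smoothness $\varrho$ of $\ell_2(X^*)$ satisfies $\varrho(t)=o(t)$. It bounds the modulus of the norm $\|\cdot\|_{(2)}$ on every finite probability space.

Take $q=2$, and let $\pi$ give mass $1-\varepsilon$ to $e^{1-\varepsilon}$ and mass $\varepsilon$ to $e^{2-\varepsilon}$. Then $\int\ln t\,d\pi=1$. For an admissible martingale, $\int\xi\,d\pi=x+\varepsilon y$, where $x=\xi(e^{1-\varepsilon})$, $\|y\|_{(2)}\le2e^2$ and $\mathbb E[y\mid x]=0$. In particular, $\|x-\varepsilon y\|_{(2)}\ge\|x\|_{(2)}$. If $\|x\|_{(2)}\ge1$, the definition of $\varrho$ gives
$$\|x+\varepsilon y\|_{(2)}\le e^{1-\varepsilon}+2e\varrho(2e^2\varepsilon)=:\Lambda/2.$$
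If $\|x\|_{(2)}<1$, the same bound holds for small $\varepsilon$ by the triangle inequality. For small $\varepsilon$ we have $\int t\,d\pi\le\Lambda<2e$, so Proposition 3.2 applies. □

## 4. OPTIMALITY OF THE CONSTANTS AND APPLICATIONS

### 4.1. Tree configurations and the spaces $L_p$

We need an obstruction which lies inside $\mathscr G_K(X)$ itself.

**Definition 4.1.** Let $b>1$, $n\ge1$ and $\Lambda>0$. A *$(b,n,\Lambda)$-configuration* consists of a rooted tree whose branches all end at depth $n$, functionals $\xi_v\in K^+$ indexed by the nodes, and vectors $y_{z,j}\in X$ indexed by the leaves $z$ and the integers $0\le j<n$, with the following properties.

(C1) We have $\|\xi_v\|\le b^{|v|}$ for all $v$. For inner $v$ and all $x\in X$,
$$\inf_{w\in\operatorname{ch}(v)}\xi_w(x)\le\xi_v(x)+\|x\|/n.$$

(C2) We have $\|y_{z,j}\|\le2b^{-j}$, and $\xi_{z|k}(y_{z,j})\ge(k-j)\Lambda\ln b$ for $j\le k\le n$.

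(C3) We have $0\le\xi_v(y_{z,j})\le\xi_w(y_{z,j})$ for all $z,j$ and all $v,w$ with $w\in\operatorname{ch}(v)$.

(C4) The tree is finite, or all the $y_{z,j}$ belong to $K$.

**Lemma 4.1.** *If a $(b,n,\Lambda)$-configuration exists, then*
$$\lambda(X,K)\ge\frac{n\Lambda\ln b-5}{n(b-1)+4}.\tag{4.1}$$

*Proof.* Put $c=\Lambda\ln b$. Give the nodes of depth $k<n$ the height $b^{-k}$, and give the leaves height $0$. Let $\rho$ be the tree metric whose edge lengths are the differences of heights.

Let $Y$ be the set of finite sums $\sum\alpha_{z,j}y_{z,j}$ with $0\le\alpha_{z,j}\le n$. It is convex, and it is $K$-bounded by (C4). For a leaf $z$, the convex set
$$B_z=\{x\in Y\mid\xi_{z|k}(x)\ge ck\text{ for }0\le k\le n\}$$
contains $y_{z,0}$.

Let two distinct leaves $z,z'$ have their last common ancestor at depth $j$, so that $\rho(z,z')=2b^{-j}$. Given $x\in B_z$, replace its coefficient $\alpha_{z',j}$ by $\min\{\alpha_{z',j}+1,n\}$, and call the result $x'$. Then $\|x'-x\|\le2b^{-j}$. We check that $x'\in B_{z'}$.

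The inequalities with $k\le j$ persist by (C3). Let $k>j$. If the new coefficient is $n$, then $\xi_{z'|k}(x')\ge nc\ge ck$. Otherwise, (C2) and (C3) give
$$\xi_{z'|k}(x')\ge\xi_{z|j}(x)+c(k-j)\ge ck.$$
By symmetry, $h(\tilde B_z,\tilde B_{z'})\le\rho(z,z')$.

Following McShane [12], define functions on $S$ by
$$u_v=\inf_{z\text{ leaf}}\big(s_{B_z}+\rho(v,z)\big).$$
Then $\|u_v-u_w\|\le\rho(v,w)$, and $u_z=\varphi(\tilde B_z)$ at the leaves. For fixed $v$, the distance $\rho(v,z)$ takes finitely many values. Grouping the leaves accordingly expresses $u_v$ as a finite minimum of functions $s_C+\text{const}$, with $C\subset Y$ convex. Hence $u_v\in\mathscr G_K(X)$ by Lemma 2.1(i).

Let $R$ be a retraction with Lipschitz constant less than $L$. Since $\rho(o,z)=1$ and $y_{z,0}\in R(u_z)$, there is $x_0\in R(u_o)$ with $\|x_0\|\le2+L$. Starting from $v_0=o$, choose successively $v_k\in\operatorname{ch}(v_{k-1})$ and $x_k\in R(u_{v_k})$ such that
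$$\xi_{v_k}(x_{k-1})\le\xi_{v_{k-1}}(x_{k-1})+\frac{3+2L}n,\qquad\|x_k-x_{k-1}\|\le L\rho(v_{k-1},v_k).$$
This is possible by (C1), because all these points have norm at most $2+2L$. We have $x_n\in\tilde B_{v_n}$ and $\sum_{k=1}^nb^k\rho(v_{k-1},v_k)=n(b-1)+1$. Therefore
$$cn\le\xi_{v_n}(x_n)\le(2+L)+(3+2L)+L\big(n(b-1)+1\big),$$
which gives (4.1). □

The right-hand side of (4.1) tends to $\Lambda$ if we let first $n\to\infty$ and then $b\downarrow1$.

**Lemma 4.2.** *Let $1\le p<\infty$, $0<\Lambda<\Lambda_p$, $b>1$ and $n\ge1$. For some $N$, the pair $(\ell_p^N,\mathbb R^N_+)$ has a finite $(b,n,\Lambda)$-configuration in which all $y_{z,j}\ge0$, and each inner $\xi_v$ is within $1/(2n)$ of the mean of the functionals at its children.*

*Proof.* Let $T$ be the $m$-ary tree of depth $n$, with $m$ large. The required approximation by means implies the second part of (C1).

*The case $p\ge2$.* Work in $\ell_p(T)$, with unit vectors $\mathbf e_v$. Put $c_{-1}=0$, and for $k\geq0$ put $c_k=b^{qk}$ and $a_k=(c_k-c_{k-1})^{1/q}$. Let $\chi_j(t)=1/\max\{t,ec_j\}$, and define
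$$\xi_v=\sum_{k\le|v|}a_k\mathbf e_{v|k},\qquad y_{z,j}=\frac{\Lambda_p}q\sum_{k=0}^n\Big(\frac1{a_k}\int_{c_{k-1}}^{c_k}\chi_j\Big)\mathbf e_{z|k}.$$
Then $\|\xi_v\|_q=b^{|v|}$, and (C3) is immediate. The mean over the children of $v$ is at distance $a_{|v|+1}m^{-1/p}$ from $\xi_v$, which is small for large $m$. Since $t/e\ge\ln t$,
$$\xi_{z|k}(y_{z,j})=\frac{\Lambda_p}q\int_0^{c_k}\chi_j\ge\frac{\Lambda_p}q\ln\frac{c_k}{c_j}=(k-j)\Lambda_p\ln b.$$
Hölder's inequality on each interval $(c_{k-1},c_k)$ gives
$$\|y_{z,j}\|_p\le\frac{\Lambda_p}q\|\chi_j\|_{L_p(0,\infty)}=\frac{\Lambda_p}q\,q^{1/p}(ec_j)^{-1/q}=2b^{-j}.$$

*The case $1<p\le2$.* Put $l=p\ln b$. Let $\omega_v$, $v\in T\setminus\{o\}$, be independent $\{0,1\}$-valued variables with mean $e^{-l}$. Work in $L_p$ of this finite probability space, which is lattice isometric to some $\ell_p^N$. Set
$$\xi_v=e^{l|v|}\prod_{k=1}^{|v|}\omega_{v|k}.$$
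Then $\|\xi_v\|_q=b^{|v|}$. The approximation by means holds for large $m$ by the law of large numbers in $L_q$.

For a leaf $z$, let $\tau_z\in\{0,\dots,n\}$ be the number of initial ones in $(\omega_{z|1},\dots,\omega_{z|n})$. It has the law of $\tau=\min\{n,\lfloor\vartheta/l\rfloor\}$, where $\vartheta$ is exponential with mean $1$. Define
$$\phi_j(i)=\mathbb E[(\vartheta-1-jl)^+\mid\tau=i],\qquad y_{z,j}=\frac{\Lambda_p}p\phi_j(\tau_z).$$
The function $\phi_j$ is nonnegative and nondecreasing, so $y_{z,j}$ is nondecreasing in each $\omega_v$. Pairing with $\xi_v$ amounts to setting the coordinates on the path to $v$ equal to $1$ and taking the expectation. This proves (C3). Furthermore,
$$\xi_{z|k}(y_{z,j})=\frac{\Lambda_p}p\,\mathbb E[(\vartheta-1-jl)^+\mid\vartheta\ge kl]\ge\frac{\Lambda_p}p(k-j)l=(k-j)\Lambda_p\ln b.$$
By Jensen's inequality,
$$\|y_{z,j}\|_p\le\frac{\Lambda_p}p\big(e^{-1-jl}\,\Gamma(p+1)\big)^{1/p}=2b^{-j}.$$

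*The case $p=1$.* Choose $r>1$ with $\Lambda_r>\Lambda$, and take the configuration $(\xi_v,y_i)$ constructed for $r$, where $i$ runs over the pairs $(z,j)$. The map $\xi\mapsto(\xi(y_i)/\|y_i\|)_i$ is a positive linear contraction into $\ell_\infty^N$. Apply it to each $\xi_v$, and replace $y_i$ by $\|y_i\|\mathbf e_i\in\ell_1^N$. All pairings, and hence all the required properties, are preserved. □

To transfer these configurations, call $g_1,\dots,g_N\in K^+$ a *$(q,\varepsilon)$-system* if the operator $Ja=\sum_ia_ig_i$ satisfies
$$\|Ja\|\le\|a\|_q\quad(a\in\mathbb R_+^N),\qquad\|Ja\|\ge(1-\varepsilon)\|a^+\|_q\quad(a\in\mathbb R^N).\tag{4.2}$$

**Proposition 4.1.** *Let $1\le p<\infty$ and $L<\Lambda_p$. There are $N$ and $\varepsilon>0$ such that $\lambda(X,K)>L$ whenever $K^+$ contains a $(q,\varepsilon)$-system of length $N$.*

*Proof.* Choose $\Lambda<\Lambda_p$, $\varepsilon\in(0,1/2)$, $b$ and $n$ so that the right-hand side of (4.1), with $(1-2\varepsilon)\Lambda$ in place of $\Lambda$, exceeds $L$. Take $N$ and the configuration from Lemma 4.2.

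By (4.2), $\|J\|\le2$. For $y\in\mathbb R^N_+$ and $a\in\mathbb R^N$,
$$\Big|\sum_i a_iy_i\Big|\le\|y\|_p\max\{\|a^+\|_q,\|a^-\|_q\}\le\frac{\|y\|_p}{1-\varepsilon}\|Ja\|.$$
Helly's theorem on finite linear systems therefore gives $\hat y\in X$ with $\|\hat y\|\le\|y\|_p$ and $g_i(\hat y)=(1-2\varepsilon)y_i$ for all $i$. The functionals $J\xi_v$ and the vectors $\hat y_{z,j}$ form a finite $(b,n,(1-2\varepsilon)\Lambda)$-configuration. Lemma 4.1 concludes the proof. □

We can now state the main result.

**Theorem 4.1.** *Let $1\le p<\infty$. If $X=L_p(\mu)$ is infinite-dimensional and $K$ is its positive cone, then*
$$\lambda(X,K)=\Lambda_p,$$
*and this value is attained by a retraction. Moreover,*
$$\lambda(\ell_p^N,\mathbb R^N_+)\le\Lambda_p\quad\text{for all }N,\qquad\lim_{N\to\infty}\lambda(\ell_p^N,\mathbb R^N_+)=\Lambda_p.$$

*Proof.* Theorem 3.1(i) gives the upper bounds and the retraction. If $\dim L_p(\mu)\ge N$, there are $N$ disjoint sets of finite positive measure. Their indicators, normalized in $L_q$, form a $(q,0)$-system. Proposition 4.1 gives the lower bounds. □

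### 4.2. Banach lattices and set-valued maps

We use two classical results (see [2, Chapter 12]). By Dvoretzky's theorem, every infinite-dimensional Banach space contains a $(1+\varepsilon)$-isomorphic copy of $\ell_2^N$, for all $N$ and $\varepsilon>0$. By Krivine's theorem [10, 15], every normalized basic sequence admits an exponent $q\in[1,\infty]$ such that, for all $N$ and $\varepsilon>0$, some $N$ successive blocks are $(1+\varepsilon)$-equivalent to the unit vector basis of $\ell_q^N$.

**Theorem 4.2.** *The inequalities $\sqrt{8e}\le\lambda(X,K)\le2e$ hold in each of the following cases:*

*(i) $\operatorname{cl}(K-K)$ has infinite codimension in $X$;*

*(ii) $X$ is a Banach lattice with positive cone $K$, and $\operatorname{int}K=\emptyset$.*

*Every number in $[\sqrt{8e},2e]$ occurs in case (ii).*

*Proof.* The upper bound is Proposition 3.1. The last assertion follows from Lemma 2.2 and Theorem 4.1, applied to $\ell_p$ with $1\le p\le2$. In case (i), $K^+$ contains an infinite-dimensional closed subspace, so Dvoretzky's theorem and Proposition 4.1 with $p=2$ apply.

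Consider case (ii). First, $0$ belongs to the weak\* closure of $S$. Otherwise, there would be finitely many $x_i$ with $\max_i|f(x_i)|\ge1$ for all $f\in S$, and then $\sum_i|x_i|+D_X\subset K$.

Choose an ultrafilter $\mathcal U$ on $S$ converging weak\* to $0$. For a finitely supported sequence $a=(a_1,\dots,a_m,0,\dots)$, put
$$[a]=\lim_{f_1,\mathcal U}\cdots\lim_{f_m,\mathcal U}\Big\|\sum_ia_if_i\Big\|.$$
This iterated limit is the limit along a product ultrafilter $\mathcal U^m$ on $S^m$. The seminorm $[\cdot]$ equals $1$ on the unit vectors and is unchanged when a sequence is spread out by inserting zeros. Let
$$\delta=\inf\Big\{[d]\ \Big|\ d\ge0,\ \sum_id(i)=1\Big\}.$$

Suppose first that $\delta>0$, and take $d$ as in this infimum with $[d]\le\delta/(1-\varepsilon)$. Successive disjoint shifts $d_1,\dots,d_N$ of $d/[d]$ satisfy, with $q=1$,
$$(1-\varepsilon)\|a\|_q\le\Big[\sum_ia_id_i\Big]\le\|a\|_q\qquad(a\in\mathbb R^N_+).\tag{4.3}$$

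Suppose next that $\delta=0$. Then deleting a coordinate does not increase $[\cdot]$. Indeed, spread out $a$ and replace its coordinate $a_i$ by a block $a_id$, where $d\ge0$ has sum $1$ and $[d]$ is small. The result is a convex combination of spreads of $a$. It is also within $|a_i|[d]$ of a spread of $a$ with that coordinate deleted.

By convexity, $[\cdot]$ is then monotone on nonnegative sequences, so $a\mapsto[\,|a|\,]$ is a lattice norm. Apply Krivine's theorem to this norm and take absolute values of the blocks. We obtain $q\in[1,\infty]$ and, for all $N$ and $\varepsilon$, successive nonnegative blocks satisfying (4.3). In this case we also have $[\sum_ia_id_i]\ge[\sum_ia_i^+d_i]$ for every $a\in\mathbb R^N$.

In either case, let $m$ be the last index in the support of $d_N$. To $(f_1,\dots,f_m)\in S^m$ associate the functionals $g_i=\sum_ld_i(l)f_l\in K^+$. Along $\mathcal U^m$, the norm $\|\sum_ia_ig_i\|$ converges to $[\sum_ia_id_i]$, uniformly for $a$ in compact sets. Start with a smaller $\varepsilon$ and rescale the blocks slightly. We then obtain a set $G\in\mathcal U^m$ on which
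$$(1-\varepsilon)\|a\|_q\le\Big\|\sum_ia_ig_i\Big\|\le\|a\|_q\qquad(a\in\mathbb R^N_+),\tag{4.4}$$
and on which (4.2) holds if $q>1$. Thus, if $q>1$, Proposition 4.1 and Lemma 2.2 give $\lambda(X,K)\ge\Lambda_p\ge\sqrt{8e}$.

It remains to treat $q=1$. Fix $b>1$, $n\ge1$ and $\varepsilon\in(0,1/2)$, and take $n+1$ blocks, now numbered $d_0,\dots,d_n$. Call $(f_1,\dots,f_l)$ *good* if its continuations in $G$ form a set in $\mathcal U^{m-l}$. For $l=m$, this means membership in $G$. The empty segment is good. For a good segment of length less than $m$, the next entries which keep it good form a set in $\mathcal U$.

As the root of a tree, take one good segment ending with the support of $d_0$. The children of a node of depth $k-1$ are all its good extensions to the end of the support of $d_k$. Each node $v$ determines the functional $g_v\in K^+$ of its last block. Since $\mathcal U$ converges weak\* to $0$, every inner node satisfies
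$$\inf_{w\in\operatorname{ch}(v)}g_w(x)\le0\qquad(x\in X).$$
Together with (4.4), this shows that (C1) holds for
$$\xi_v=g_o+\sum_{k=1}^{|v|}(b^k-b^{k-1})g_{v|k}.$$

For a leaf $z$, the convex hull of $g_{z|0},\dots,g_{z|n}$ misses $(1-2\varepsilon)D_{X^*}$ by (4.4). Weak\* separation gives a unit vector $x_z$ with $g_{z|k}(x_z)\ge1-2\varepsilon$ for all $k$. Put $y_{z,j}=2b^{-j}|x_z|\in K$. Conditions (C3) and (C4) hold, and
$$\xi_{z|k}(y_{z,j})\ge2(1-2\varepsilon)b^{k-j}\ge2e(1-2\varepsilon)(k-j)\ln b.$$
We have obtained a $(b,n,2e(1-2\varepsilon))$-configuration. By Lemma 4.1, $\lambda(X,K)=2e$ in this case. □

**Remark 4.1.** For $X=c_0$, one can take $\mathcal U$ concentrated on the coordinate functionals. Then $\delta=1$, so $\lambda(c_0,c_0^+)=2e$.

On the other hand, the assumption on the interior cannot be omitted. If $k+D_X\subset K$, put
$$R(u)=\{x\in X\mid\xi(x)\ge u(\xi)\text{ for all }\xi\in S\}.$$
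Then $R\circ\varphi=\mathrm{id}$ and $R(u)+\|u-v\|k\subset R(v)$, so $R$ is a $\|k\|$-Lipschitz retraction. In particular, $\lambda(\ell_\infty,\ell_\infty^+)=1$.

We finish with the consequence for the epigraphical maps used in set optimization.

**Corollary 4.1.** *Let $X=L_p(\mu)$, $1\le p<\infty$, with its positive cone $K$. Let $M$ be a nonempty subset of a normed space $Z$, and let $F:M\rightrightarrows X$ have nonempty, $K$-bounded and $K$-convex values. If $z\mapsto\operatorname{cl}(F(z)+K)$ is $L$-Lipschitz, then it has a $\Lambda_pL$-Lipschitz extension $Z\to\mathscr C_K(X)$. If $X$ is infinite-dimensional, no smaller factor works for all $Z$, $M$ and $F$, even when $M$ is required to be a closed convex cone.*

*Proof.* Rescale the metric and apply Theorem 3.1(i). For optimality, take $Z=\mathscr G_K(X)$, $M=\varphi(\mathscr C_K(X))$ and $F=\varphi^{-1}$, and use Theorem 4.1. □

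## 5. CONCLUDING REMARKS

For the usual order of an infinite-dimensional $L_p$ space, $1\le p<\infty$, the embedding of [6] has a left inverse whose optimal Lipschitz constant is given by (1.1). Two related questions are not settled here. The first is the value of $\lambda(\ell_p^N,\mathbb R^N_+)$ for fixed $N$, of which we found only the limit. The second concerns $K=\{0\}$ in an infinite-dimensional $L_p$ space with $1<p<\infty$, $p\ne2$. There, Proposition 4.1 and Theorem 3.1(ii) give $\Lambda_p\le\lambda(L_p,\{0\})<2e$. The martingales may then change sign, so Lemma 3.1 does not apply.
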